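# Horizon vectors, powers of two, and the global convergence of Newton's method for real polynomial systems of even degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saheya, Chen, Sui and Wu replace the Jacobian $J_k$ in Newton's method by $J_k+F_kb_k^{\mathrm T}$, where $b_k$ is the horizon vector of a rational model. We ask whether the horizon vectors can be chosen so as to lead from a distant starting point to a real root. For real polynomial systems of even degree $d\ge4$ in $n\ge2$ unknowns, the answer depends on the arithmetic of $n$. If $n$ is a power of two, then for almost every system with a real root, an explicit random choice converges almost surely and R-quadratically from every point with nonsingular Jacobian. If $n\ge5$ is not a power of two and $d$ is large enough, there are open sets of solvable systems and of starting points for which every choice fails. So does every choice of real step lengths along the Newton direction. For $n\equiv1\pmod4$, degree four suffices. The case $n=3$ remains open.

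**Keywords:** Rational model, Horizon vector, Newton's method, Global convergence, Stiefel–Whitney classes

**Mathematics Subject Classification:** 65H10, 65H20, 57R20

## Background

Let $\mathcal P_{n,d}$ be the space of polynomial maps $F:\mathbb R^n\to\mathbb R^n$ of degree at most $d$. Throughout, $n\ge2$ and $d\ge4$ is even. We seek a real solution of

$$F(x)=0. \tag{1}$$

Write $J$ for the Jacobian, $F_k=F(x_k)$ and $J_k=J(x_k)$. Saheya et al. (2016) approximate $F(x_k+s)$ by $F_k+J_ks/(1+b_k^{\mathrm T}s)$, with one horizon vector $b_k$ shared by all the equations. The zero of this model gives the iteration

$$x_{k+1}=x_k-(J_k+F_kb_k^{\mathrm T})^{-1}F_k. \tag{2}$$

They fix $b_k$ by interpolation and establish local quadratic convergence. Newton's method applied to a scalar multiple $m(x)F(x)$ also has the form (2), with $b_k=\nabla\log|m|(x_k)$. Thus (2) includes scalar deflation (Brown and Gearhart 1971; Farrell et al. 2015).

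Much is known about the global behavior of such methods. Branin (1972) followed the integral curves of the Newton direction, and Brent (1972) showed that this can fail. Smale (1976) and Hirsch and Smale (1979) obtained global convergence under conditions on a boundary or at infinity. Buettner et al. (2026) study the real geometry of these curves in two variables. For one complex variable, McMullen (1987) ruled out generally convergent rational iterations in degree at least four. In contrast, Sumi (2021) proved that Newton's method with suitable random complex step lengths converges almost surely, at a rate that is at least linear.

For real systems, a long step can leave a useless Newton curve or a local minimum of $\|F\|$. This suggests a question that we have not found in the literature: *if the horizon vectors are completely free, can (2) reach a real root whenever there is one?* Exceptional systems are of little interest here, so we ask about almost every $F$.

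We show that for $n\ne3$ the answer is yes in all even degrees $d\ge4$ exactly when $n$ is a power of two. In those dimensions random horizon vectors suffice, without restarts or a merit function. In the other dimensions there are regions, stable under perturbation of $F$, that no step along a Newton direction can leave. The parity condition behind both statements is of the kind found by Hopf (1941) and Stiefel (1941) for real division algebras.

The next section describes the geometry of (2) and gives the random method. Section "Convergence analysis" contains the positive results, and section "Systems on which every choice fails" constructs the traps. We close with the cases left open.

## Newton lines and a random horizon method

Suppose that $J_k$ is nonsingular and $F_k\neq0$, and put $p_k=-J_k^{-1}F_k$. Then $\det(J_k+F_kb_k^{\mathrm T})=(1-b_k^{\mathrm T}p_k)\det J_k$, and (2) becomes

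$$x_{k+1}=x_k+t_kp_k,\qquad t_k=\frac1{1-b_k^{\mathrm T}p_k}. \tag{3}$$

Every real $t_k\ne0$ comes from some $b_k$. Even when $J_k$ is singular, a step of (2) satisfies

$$J_k(x_{k+1}-x_k)\in\mathbb RF_k. \tag{4}$$

Let $f(\tau,x)=\tau^dF(x/\tau)$, and identify $x$ with the projective point $z=(1,x)$. Denote by $Z\subset\mathbb{CP}^n$ the zero set of $f$, and by $\Sigma$ the set where $\operatorname{rank}Df<n$. Over either $\mathbb R$ or $\mathbb C$, define

$$N(z)=\{w:\ f(z)\text{ and }Df(z)w\text{ are linearly dependent}\}.$$

Euler's identity $Df(z)z=d\,f(z)$ shows that (4) implies $z_{k+1}\in N(z_k)$. If $z\notin\Sigma\cup Z$, then $N(z)$ is the line through $z$ and the point $v(z)=\ker Df(z)$. We call it the *Newton line* of $z$. A *chain* is a sequence with $z_{i+1}\in N(z_i)$ for all $i$.

> **Algorithm 1 (Random horizon method)**
>
> **Step 1.** Choose $x_0$ with $J(x_0)$ nonsingular, and set $k=0$.
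>
> **Step 2.** Draw a standard normal vector $(\alpha_k,a_k)\in\mathbb R\times\mathbb R^n$, independently of the past, and put
> $$b_k=-\frac{(d-1)\,a_k}{\alpha_k+a_k^{\mathrm T}x_k}.$$
>
> **Step 3.** Compute $x_{k+1}$ from (2), increase $k$ by one, and return to Step 2.

Almost surely every step is defined and every $J_k$ is nonsingular. Indeed, if $F_k\neq0$, then $t_k$ has a density, and $\det J$ does not vanish identically on a line through $x_k$.

The algorithm has a simple projective form. Drop the index $k$, and let $\ell(\tau,x)=\alpha\tau+a^{\mathrm T}x$. If $s$ is the step, then $v=(0,s)+(1+b^{\mathrm T}s)z/d$ is a nonzero vector in $\ker Df(z)$, and $\ell(v)=(\ell(z)+a^{\mathrm T}s)/d$. Substitution shows that the next iterate is the projective point

$$\Psi(z,v,\ell)=(d-1)\,\ell(v)\,z+\ell(z)\,v. \tag{5}$$

This is the Newton step in the random affine chart $\ell=1$. For distinct points $z$ and $v$, it has a positive density on the line joining them.

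## Convergence analysis

We use the following conditions, all understood in $\mathbb{CP}^n$.

**Assumption 1**

(i) $Z$ is finite and has no point at infinity, and $J$ is nonsingular on $Z$.

(ii) For every $w\neq0$, the equation $Df(z)w=0$ has finitely many solutions $z$.

(iii) $\Sigma$ contains no line.

(iv) No irreducible subvariety $X\not\subset\Sigma$ with $1\le\dim X<n$ contains the Newton lines of all points of $X\setminus(\Sigma\cup Z)$.

Put $P(w)=\{z\in\mathbb{CP}^n:w\in N(z)\}$, and let $H$ be the hypersurface $\tau\det(\partial f/\partial x)=0$.

**Lemma 1** *Under* (i) *and* (ii), *every irreducible projective curve in $P(w)$ meets $Z$. Consequently $\dim P(w)\le1$, and $P(w)\cap(H\cup Z)$ is finite.*

*Proof* Suppose that a curve $C\subset P(w)$ misses $Z$. On $C$ we have $Df(z)w=\lambda(z)f(z)$, where $\lambda$ is regular and homogeneous of degree $-1$. The map $z\mapsto\lambda(z)z$ is then regular on $C$, hence constant. Its value is proportional to every $z\in C$, so it is zero. This contradicts (ii). A component of dimension at least two would contain a curve missing the finite set $Z$. Finally, $H$ misses $Z$, so $P(w)\cap H$ contains no curve. □

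**Lemma 2** *Assumption 1 holds for almost every $F\in\mathcal P_{n,d}$.*

*Proof* We show that each condition fails only on a countable union of proper subvarieties of the space of complex systems. For (i) this is Bertini's theorem.

For (ii), we use a counting method of Pukhlikov (2001). For fixed $w$, the linear map $f\mapsto g=Df(\cdot)w$ is onto the $n$-tuples of forms of degree $d-1$. Suppose that the zero set of $g$ has a component $C$ of dimension $e\ge1$, spanning a subspace $\Lambda$ of dimension $m$. Starting from $\Lambda$, repeatedly intersect with some $g_i$ that does not vanish on the current variety, and keep a component containing $C$. After $m-e$ steps we reach $C$. Hence $\Lambda$ and these $m-e$ forms leave only finitely many possibilities for $C$.

The other forms, at least $n-m+1$ in number, vanish on $C$. This imposes at least $2m+1$ linear conditions on each. To see this, choose $m+1$ linear forms with distinct orders of vanishing along a generic analytic arc in $C$; their pairwise products have at least $2m+1$ distinct orders. Allowing $\Lambda$ to vary, we find that such $g$ have codimension at least

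$$(n-m+1)(2m+1)-(m+1)(n-m)=m(n+2-m)+1\ge n+2.$$

Since $w$ depends on $n$ parameters, (ii) holds generically.

For (iii), fix a line and choose coordinates in which it is parametrized by $(1,t,0,\dots,0)$. Along it, the last $n$ columns of $Df$ form an arbitrary $n\times n$ matrix $M(t)$ of polynomials of degree at most $d-1$. If the line lies in $\Sigma$, then $\det M\equiv0$.

Put $t=\sigma^n$, so that $\mathbb C[\sigma]$ has the basis $1,\sigma,\dots,\sigma^{n-1}$ over $\mathbb C[t]$. Multiplication by a nonzero polynomial in $\sigma$ of degree at most $2n$ has a nonsingular matrix, with entries of degree at most two in $t$. Thus a linear space of dimension $2n+1$ meets the cone $\{\det M\equiv0\}$ only at zero. The cone has codimension at least $2n+1$, while lines depend on $2n-2$ parameters.

For (iv), assume (i) and (ii), and let $X$ violate (iv). If $\dim X=1$, then $X$ is a line on which $f$ has constant direction. For a fixed line this condition has codimension $d(n-1)>2n-2$, so generically it does not occur.

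Now let $2\le\dim X<n$. The closure of the set of pairs $(z,w)$ with $z\in X\setminus(\Sigma\cup Z)$ and $w\in N(z)$ has dimension $\dim X+1$, and its second projection lies in $X$. Hence some $P(w)\cap X$ contains a curve. By Lemma 1, $X$ contains a root, which we move to the origin. Near it the Newton step $p(x)$ satisfies

$$x+p(x)=Q(x)+O(\|x\|^3),\qquad Q(x)=\tfrac12J(0)^{-1}F''(0)(x,x).$$

The tangent cone $C_X$ consists of the limits $u=\lim x_i/\varepsilon_i$ with $x_i\in X$ and $\varepsilon_i\to0$. It is an algebraic cone of pure dimension $\dim X$ (Whitney 1965). For every $\lambda\in\mathbb C$, the variety $X$ contains

$$x_i+(1-\lambda\varepsilon_i)p(x_i)=\varepsilon_i^2\big(Q(u)+\lambda u+o(1)\big).$$

So $C_X$ contains the span of $u$ and $Q(u)$, and is invariant under the vector field $Q$. Its projectivization is a proper invariant subvariety of $\mathbb{CP}^{n-1}$ of positive dimension.

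Loray and Rebelo (2003) proved that, in every projective space of dimension at least two, a nonempty open set of homogeneous quadratic vector fields induce foliations with finitely many singular points and all regular leaves dense. These fields have no such subvariety. For each dimension and degree of the subvariety, the fields that do have one form a constructible set, which is therefore contained in a proper subvariety.

Finally, the pairs consisting of a system and a nonsingular root form an irreducible variety, of the same dimension as the space of systems. It maps onto the space of fields $Q$. The exceptional systems thus lie in countably many proper subvarieties. □

The next lemma is the only place in this section where the arithmetic of $n$ is used. It needs no assumption on $F$.

**Lemma 3** *If $n$ is a power of two, any two points $z_0,z_n\in\mathbb{RP}^n$ are joined by a real chain $z_0,z_1,\dots,z_n$.*

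*Proof* Let $(z_1,\dots,z_{n-1})$ range over $M=(\mathbb{RP}^n)^{n-1}$. Let $L_i$ be the line bundle on $M$ with fiber $z_i$, and put $h_i=w_1(L_i)$. Then $h_0=h_n=0$. For $0\le i<n$, the vectors $f(z_i)$ and $Df(z_i)z_{i+1}$ define a bundle map

$$E_i=L_i^{\otimes d}\oplus\big(L_i^{\otimes(d-1)}\otimes L_{i+1}\big)\longrightarrow M\times\mathbb R^n.$$

It is injective precisely on the open set $W_i=\{z_{i+1}\notin N(z_i)\}$. Because $d$ is even, the total Stiefel–Whitney class of $E_i$ is $1+h_i+h_{i+1}$. Over $W_i$, the bundle $E_i$ has a complement of rank $n-2$ in a trivial bundle. The term of degree $n-1$ in $(1+h_i+h_{i+1})^{-1}$, namely $(h_i+h_{i+1})^{n-1}$, therefore vanishes on $W_i$.

If there were no chain, the sets $W_i$ would cover $M$, and the product of these $n$ classes would vanish in $H^*(M;\mathbb Z/2)$. However,

$$\prod_{i=0}^{n-1}(h_i+h_{i+1})^{n-1}=\prod_{i=0}^{n-1}\binom{n-1}{i}\cdot h_1^n\cdots h_{n-1}^n, \tag{6}$$

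since the $i$th factor is forced, successively, to contribute $h_i^ih_{i+1}^{n-1-i}$. All the binomial coefficients are odd when $n$ is a power of two. □

A chain supplied by Lemma 3 might pass through points where (2) is not defined. Lemma 1 shows that this is rare.

**Theorem 1** *Let $n$ be a power of two, let $F$ satisfy* (i) *and* (ii), *and let $w\in\mathbb R^n$. From every $x_0$ outside a proper algebraic subset of $\mathbb R^n$, suitable horizon vectors make* (2) *reach $w$ in at most $n$ steps. At each of these steps $J_k$ is nonsingular and $F_k\ne0$.*

*Proof* Build a complex chain ending at $z_n=w$ by choosing $z_{n-1},\dots,z_0$ in turn. By Lemma 1, each choice adds at most one dimension, and a choice in $H\cup Z$ adds none. The chains with $z_i\in H\cup Z$ for some $i<n$ thus form a set of dimension at most $n-1$. Their initial points lie in a proper algebraic set.

For any other real $x_0$, the chain of Lemma 3 avoids $H\cup Z$ before its last point. After consecutive repetitions are deleted, (3) realizes each of its steps. □

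Near a root, the random steps retain Newton's speed. Put $R=4d\sqrt n$. The density of $\alpha_k$ is less than $1/2$, so conditioning on $a_k$ and on the past gives

$$\Pr\big(\|b_k\|>2^iR\mid x_0,\dots,x_k\big)\le\frac{(d-1)\,\mathbb E\|a_k\|}{2^iR}\le2^{-i-2}\qquad(i\ge0). \tag{7}$$

**Lemma 4** *Every real root $x_*$ with $J(x_*)$ nonsingular is the center of an open ball $B(x_*)$ with the following property. If $x_0\in B(x_*)$ and $\|b_k\|\le2^kR$ for all $k$, then* (2) *satisfies $\|x_k-x_*\|\le2^{-2^k}$ for all $k$.*

*Proof* Write $e_k=x_k-x_*$. For $\|e_k\|\le\varepsilon_0$, the usual Newton estimates give $\|p_k\|\le2\|e_k\|$ and $\|e_k+p_k\|\le C_0\|e_k\|^2$. If also $\|b_k\|\|e_k\|\le1/4$, then (3) yields

$$\|e_{k+1}\|\le(C_0+8\|b_k\|)\|e_k\|^2.$$

Take $C=\max(C_0+8R,1/\varepsilon_0)$ and $\eta_k=2^{k+1}C\|e_k\|$. If $\eta_k\le1/2$, both conditions hold and $\eta_{k+1}\le\eta_k^2$. The radius $1/(4C)$ therefore works. □

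**Theorem 2** *Let $n$ be a power of two, and let $F$ satisfy Assumption 1 and have a real root. Then there is a constant $C_F$ with the following property. For every $x_0$ with $J(x_0)$ nonsingular, Algorithm 1 converges almost surely to a real root $x_*$, and*

$$\|x_{T+k}-x_*\|\le2^{-2^k}\quad(k\ge0)$$

*for a random index $T$ with $\mathbb ET\le C_F$. If $F(x_0)\ne0$, each real root is the limit with positive probability.*

*Proof* Fix a real root $\zeta$, and put $\mathcal O=\mathbb{RP}^n\setminus(\Sigma\cup Z)$.

We first show that every real line $\Lambda$ contains the initial point of a chain that reaches $\zeta$ in at most $2n-1$ steps and lies in $\mathcal O$ until then. Let $V(z)\in\ker Df(z)$ be the vector of signed maximal minors, and put $\Phi_t(z)=z+tV(z)$. Let $X_k\subset\mathbb{CP}^n$ be the Zariski closure of the points

$$\Phi_{t_k}\circ\cdots\circ\Phi_{t_1}(z),$$

where the $t_i$ are complex and $z$ represents a point of the complexification of $\Lambda$. These varieties are irreducible and increasing, so $X_{k+1}=X_k$ for some $k\le n-1$. By (iii), none of them lies in $\Sigma$. By (iv), $X_k=\mathbb{CP}^n$.

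Hence, for generic real $z,t_1,\dots,t_k$, all the points visited lie in $\mathcal O$, and the last is an affine point outside the exceptional set of Theorem 1 for $w=\zeta$. That theorem completes the chain.

Next we obtain a uniform probability bound. Let $B=B(\zeta)$, and define functions on $\mathbb{RP}^n$ by

$$\pi_0=\mathbf 1_B,\qquad \pi_{k+1}(z)=\max\big\{\mathbf 1_B(z),\ \mathbf 1_{\mathcal O}(z)\,\mathbb E\,\pi_k(\Psi(z,v(z),\ell))\big\}.$$

By (5), at a starting point of the algorithm, $\pi_k$ is the probability of visiting $B$ within $k$ steps. By Fatou's lemma, each $\pi_k$ is lower semicontinuous. So if $z\in\mathcal O$ and $\pi_k$ is positive at one point of $N(z)$, then $\pi_{k+1}(z)>0$. The first part of the proof now shows that $\pi_{2n-1}$ is positive somewhere on every real line.

Let $\mathcal B$ be the union of the balls of Lemma 4 over all real roots. The set

$$\{(z,v)\in\mathbb{RP}^n\times\mathbb{RP}^n:\ z\notin\mathcal B,\ Df(z)v=0\}$$

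is compact, and $z\ne v$ on it by Euler's identity. On this set, $\mathbb E\,\pi_{2n-1}(\Psi(z,v,\ell))$ is positive and lower semicontinuous, so it is at least some $\delta>0$. From any iterate outside $\mathcal B$, the algorithm thus enters $\mathcal B$ within $2n$ steps with probability at least $\delta$. The expected waiting time is at most $2n/\delta$.

Begin a trial when an iterate lies in $\mathcal B$. Declare it failed at its step $i=0,1,\dots$ if the horizon vector used there has norm greater than $2^iR$. After a failure, wait for $\mathcal B$ again. By (7), each trial continues forever with conditional probability at least $1/2$. The expected number of steps that a trial loses by failing is at most $\sum_i(i+1)2^{-i-2}=1$.

The starting time $T$ of the successful trial therefore satisfies $\mathbb ET\le2(2n/\delta+1)$, and Lemma 4 gives the error bound. Finally, if $F(x_0)\neq0$, then $\pi_{2n}(x_0)>0$, and a trial begun in $B$ converges to $\zeta$ with probability at least $1/2$. □

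## Systems on which every choice fails

If $n$ is not a power of two, the product (6) vanishes. We now show that for $n\ge5$ this reflects a real obstruction.

Write $\mathbb R^{n+1}=\mathbb R^{m+1}\times\mathbb R^q$, where $m+q=n$, with coordinates $(u,y)$. The open set $\Omega=\{u\ne0\}\subset\mathbb{RP}^n$ is $(S^m\times\mathbb R^q)/\pm$. We normalize $\|u\|=1$, put $r=\|y\|$, and write tangent vectors as $(\xi,\eta)$ with $\xi\perp u$. The sets $\Omega_c=\{r\le c\}$ are compact.

### A trapping criterion

Call a smooth map $G:\Omega\to\mathbb R^{n-1}$ *trapping at level $c>0$* if the following two conditions hold.

(a) $\|G\|^2=\rho(r^2)$ for a smooth function $\rho$ with $\rho'>0$.

(b) Every nonzero $(\xi,\eta)\in\ker DG$ at a point of $\Omega_c$ satisfies $\|\eta\|<c\|\xi\|$.

**Lemma 5** *Let $G$ be trapping at level $c$, and let $\tilde G$ be sufficiently close to $G$ in $C^2(\Omega_{2c})$. Then*

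$$K=\{z\in\Omega_{2c}:\|\tilde G(z)\|^2\le\rho(c^2)\}$$

*contains $\Omega_{c/2}$. It also contains every projective line that is tangent to $\ker D\tilde G$ at a point of $K$.*

*Proof* The first assertion is clear. Suppose that the second fails for maps $G_i\to G$, at points $(u_i,y_i)$ with kernel vectors $(\xi_i,\eta_i)$. Pass to a subsequence along which the points and directions converge. The limit is a nonzero kernel vector $(\xi,\eta)$ of $G$ at a point $(u,y)\in\Omega_c$. By (b), we may normalize $\|\xi_i\|=\|\xi\|=1$, and then $\|\eta\|<c$. By (a), $\eta\perp y$.

The lines are parametrized by

$$\gamma_i(s)=(u_i\cos s+\xi_i\sin s,\ y_i\cos s+\eta_i\sin s),\qquad|s|\le\pi/2.$$

Their limit lies in $\Omega_c$, so they lie in $\Omega_{2c}$ for large $i$. The functions $\psi_i=\|G_i\circ\gamma_i\|^2$ converge in $C^2$ to

$$\psi(s)=\rho\big(r^2\cos^2s+\|\eta\|^2\sin^2s\big).$$

If $r<c$, then $\max\psi<\rho(c^2)$. If $r=c$, then $\psi''(0)<0$ and $\psi(s)<\rho(c^2)$ for $s\ne0$, while $\psi_i(0)\le\rho(c^2)$ and $\psi_i'(0)=0$. In both cases $\psi_i\le\rho(c^2)$ for large $i$, a contradiction. □

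### An explicit quartic family

Let $n=4k+1$ with $k\ge1$. Take $u\in\mathbb H^k$ and $y\in\mathbb C\subset\mathbb H$, where $\mathbb H=\mathbb C\oplus\mathbb C\,\mathbf j$ denotes the quaternions. The map

$$f(u,y)=\Big(\big(y^3+\|u\|^2y\,\mathbf j\big)u,\ \ \|u\|^4\Big) \tag{8}$$

consists of $n$ real quartic forms.

**Lemma 6** *For* (8), *the map $G=(f_1,\dots,f_{n-1})/f_n$ is trapping at every level.*

*Proof* On $\|u\|=1$ we have $G=(y^3+y\,\mathbf j)u$, so $\|G\|^2=r^6+r^2$. A kernel vector satisfies

$$(y^3+y\,\mathbf j)\xi+(3y^2\eta+\eta\,\mathbf j)u=0.$$

Taking norms gives

$$\|\eta\|=r\sqrt{\frac{1+r^4}{1+9r^4}}\;\|\xi\|,$$

which implies (b). □

### The other dimensions

The next lemma is a form of the known converse to the Hopf–Stiefel condition; compare Lam (1997). We include its proof.

**Lemma 7** *Let $n\ge5$ not be a power of two. There are $m\ge3$ and $q\ge2$ with $m+q=n$, and a smooth map $A:S^m\to\mathbb R^{(n-1)\times q}$, such that $A(-u)=-A(u)$ and $A(u)$ has orthonormal columns.*

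*Proof* For odd $n$, take $q=2$, identify $\mathbb R^{m+1}$ with $\mathbb C^{(n-1)/2}$, and put $A(u)=(u,iu)$.

For even $n$, write $n=2^\kappa n'$ with $n'\ge3$ odd, and take $q=2^\kappa+1$. Then $m=n-q$ is odd and at least three. Regard $u$ as a polynomial of degree at most $m$. Multiplication by $u$ is an injection $\mathbb R^q\to\mathbb R^n$. Orthonormalizing its columns gives an odd matrix function $A_0(u)$.

The orthogonal complement of the range of $A_0$ is a bundle $\nu$ of rank $m$ over $\mathbb{RP}^m$. Its total Stiefel–Whitney class is $(1+h)^{-q}$, where $h$ generates $H^1(\mathbb{RP}^m;\mathbb Z/2)$. Thus $\nu$ is nonorientable, and

$$w_m(\nu)=\binom{n-1}{2^\kappa}h^m=0,$$

because the binary digit of $n-1$ in position $\kappa$ is zero.

The only obstruction to a nowhere zero section of $\nu$ is its twisted Euler class, whose reduction modulo two is $w_m(\nu)$ (Milnor and Stasheff 1974, §12). The base is orientable and $\nu$ is not. By Poincaré duality, the group containing this obstruction is $\mathbb Z/2$, and reduction is injective on it. So $\nu$ has a smooth unit section $\sigma:\mathbb{RP}^m\to S^{n-1}$.

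Since $m<n-1$, this section omits a point $-\sigma_*$. The shortest rotation $U(u)$ taking $\sigma(u)$ to $\sigma_*$ is smooth and even in $u$. The range of $A=UA_0$ lies in $\sigma_*^\perp\cong\mathbb R^{n-1}$, as required. □

The map $A(u)y$ satisfies (a), but need not satisfy (b). We correct this with the twisting construction of Nash (1954), applied in the $y$ directions only.

**Lemma 8** *If $n\ge5$ is not a power of two, there is a map $G$ that is trapping at some level.*

*Proof* Take $m,q,A$ from Lemma 7. Call a smooth map $g:S^m\times S^{q-1}\to S^{n-2}$ *admissible* if $g(-u,-\omega)=g(u,\omega)$ and $\partial_\omega g$ is everywhere injective. The map $g_0=A(u)\omega$ is admissible. We construct a smooth path $g_s$, $0\le s\le1$, of admissible maps such that

$$\|\partial_\omega g_1\,\theta\|\ge2\,\|\partial_ug_1\|\,\|\theta\| \tag{9}$$

for all tangent vectors $\theta$ to $S^{q-1}$.

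Put $C=2(1+\max\|\partial_ug_0\|)$. Cover $(S^m\times S^{q-1})/\pm$ by finitely many small products of discs $D_i$, with repetitions allowed. Choose bump functions $\beta_i$ supported in $D_i$, and functions $\phi_i$ on $D_i$ that depend only on $\omega$, so that

$$\sum_i\beta_i^2\,(D\phi_i\,\theta)^2\ge C^2\|\theta\|^2.$$

Local coordinates on $S^{q-1}$ and large multiples of bump functions will do.

We modify the current map $g$ on each $D_i$ in turn. The orthogonal complement in $\mathbb R^{n-1}$ of $g$ and the range of $\partial_\omega g$ has rank $m-1\ge2$. It therefore has orthonormal sections $\nu_1,\nu_2$ over $D_i$. Deform $g$ through the normalizations of

$$g+\frac{s\beta_i}{\lambda}\big(\cos(\lambda\phi_i)\,\nu_1+\sin(\lambda\phi_i)\,\nu_2\big),\qquad0\le s\le1.$$

As $\lambda\to\infty$, the derivative $\partial_ug$ changes by $O(1/\lambda)$, because $\phi_i$ does not depend on $u$. By orthogonality, $\|\partial_\omega g\,\theta\|^2$ changes by

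$$s^2\beta_i^2(D\phi_i\,\theta)^2+O(\|\theta\|^2/\lambda).$$

Choose $\lambda$ large enough at each stage. All the maps are then admissible, and the last one satisfies $\|\partial_ug_1\|\le C/2$ and $\|\partial_\omega g_1\theta\|\ge C\|\theta\|$. Concatenating the deformations smoothly gives the path and (9).

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$G(u,r\omega)=r\,g_{\chi(r)}(u,\omega).$$

Near $y=0$ this is $A(u)y$, so $G$ is smooth on $\Omega$. Also $\|G\|=r$, which gives (a).

At $r=0$, kernel vectors have $\eta=0$. At $r>0$, they are tangent to the level set of $r$, so they have $\eta=r\theta$ with

$$\partial_ug_{\chi(r)}\,\xi+\partial_\omega g_{\chi(r)}\,\theta=0.$$

Compactness gives $\|\eta\|\le C'\|\xi\|$ for $r\le1$, and (9) gives $\|\eta\|\le r\|\xi\|/2$ for $r\ge1$. Hence (b) holds for every $c>\max(1,C')$. □

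**Theorem 3** *Let $n\ge5$ not be a power of two. There is $d_0(n)$ such that, for every even $d\ge d_0(n)$, there are nonempty open sets $\mathcal U\subset\mathcal P_{n,d}$ and $W\subset\mathbb R^n$ and a constant $c_0>0$ with the following properties.*

1. *Every $F\in\mathcal U$ has a real root with nonsingular Jacobian.*
2. *For $F\in\mathcal U$, every sequence that starts in $W$ and obeys* (4) *satisfies $\|F(x_k)\|\ge c_0$ for all $k$.*

*If $n\equiv1\pmod4$, one may take $d_0(n)=4$.*

*Proof* Let $G$ be trapping at level $c$. We first find a homogeneous map $f$ of even degree with three properties: it vanishes at a real point $z_*$; its component $f_n$ is positive on $\Omega_{2c}$; and $\tilde G=(f_1,\dots,f_{n-1})/f_n$ lies in the interior of the neighborhood allowed by Lemma 5.

For $n\equiv1\pmod4$, use (8) and Lemma 6, with any $z_*$ for which $u=0$.

In general, take $G$ from Lemma 8. Extend $(G,1)$ from $\Omega_{2c}$ to a smooth map $\mathbb{RP}^n\to\mathbb R^n$ vanishing at some $z_*\notin\Omega_{2c}$. Regard it as an even map on $S^n$, and approximate it in $C^2$ by an even polynomial map. Subtract the small value at $z_*$, and homogenize with powers of $\|z\|^2$.

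Multiplication by $\|z\|^2$ does not change $\tilde G$, so all larger even degrees are available too. An arbitrarily small further perturbation makes $z_*$ a nonsingular zero. Choose orthogonal coordinates $(\tau,x)$ in which $z_*$ is not at infinity, and put $F(x)=f(1,x)$.

For all systems in a small neighborhood $\mathcal U$ of this one, the root persists, Lemma 5 applies, and $f_n\ge c_0\|z\|^d$ on $\Omega_{2c}$ for a fixed $c_0>0$. Let $W$ be the affine part of the interior of $\Omega_{c/2}$.

Suppose that $z_k\in K$ and (4) holds. Then $Df(z_k)z_{k+1}\in\mathbb Rf(z_k)$, so $D\tilde G(z_k)z_{k+1}=0$ by the quotient rule. Lemma 5 gives $z_{k+1}\in K$. A sequence starting in $W$ thus remains in $K$, where the last component of $F$ is at least $c_0$. □

Theorem 3 applies to every rule for the horizon vectors in (2). It also applies to every line search along the Newton direction, even with negative or unbounded steps and full knowledge of the roots. Together with Lemma 2 and Theorem 2, it gives the following classification.

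**Corollary 1** *For $n\ge2$ with $n\ne3$, the following statements are equivalent.*

1. *$n$ is a power of two.*
2. *For every even $d\ge4$, almost every $F\in\mathcal P_{n,d}$ with a real root, and almost every $x_0$, some choice of horizon vectors makes* (2) *converge to a root.*
3. *For every even $d\ge4$ and almost every $F\in\mathcal P_{n,d}$ with a real root, Algorithm 1 converges to a root almost surely from every $x_0$ with $J(x_0)$ nonsingular.*

## Conclusion

A common horizon vector changes only the length of the Newton step. For almost every solvable real system of even degree at least four, this freedom is enough for global convergence when the number of unknowns is a power of two. In every other dimension $n\ge5$ it is not enough once the degree is large, and in five unknowns it already fails for an open set of quartics.

Several questions are not settled here. For $n=3$, the product (6) vanishes, but the twisting in Lemma 8 lacks the two normal directions it needs, and we prove neither convergence nor failure. Quadratic systems are not covered. We have not determined the least degree of a trap when $n\not\equiv1\pmod4$. Finally, the constant $C_F$ comes from a compactness argument, so Theorem 2 gives no complexity bound in terms of $n$ and $d$.
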